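# Lossless Decentralization of Finite-Horizon Traffic Flow Control Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of total travel time over a finite horizon is considered for the cell transmission model, with a known, time-varying inflow profile and an arbitrary initial state. The centralized optimal feedback is piecewise affine and can be computed offline. Jafari and Savla showed that one-hop feedback attains the same cost if the network has no merge junction. We prove that no computable criterion completes this result to a characterization. On acyclic networks with merges, it is undecidable whether some one-hop law is optimal from every initial state, even if the graph, the horizon and the inflows are fixed and only capacities vary. The same holds for laws with memory and any fixed information radius $p$. For each $p$, we also construct two networks on which a Lipschitz one-hop law is optimal. On the first, no piecewise affine $p$-hop law is optimal, and on the second, no computable $p$-hop law is. The results concern exact performance levels and do not exclude additive approximation.

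## I. Introduction

A large road network is operated by many actuators, each of which has timely measurements of only a small region. It is therefore important to know when local measurements suffice for optimal operation.

The cell transmission model (CTM) divides the roads into cells, conserves mass in every cell, and bounds each flow by a demand and a supply [2]. With controllable outflows and a linear cost, finite-horizon optimal control is a linear program [3]. Treating the state as a parameter of this program gives a piecewise affine optimal feedback [4], which in general uses the state of the whole network.

Jafari and Savla [1] derived piecewise affine one-hop laws from local versions of the program. They also proved that one-hop feedback loses nothing on networks without merges, for a class of costs that includes total travel time. They note that their conditions are not necessary [1, Remark 5]. They close by asking how to determine, for a given network and horizon, when a $p$-hop law performs satisfactorily.

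Other positive results are also partial. Sufficient conditions for optimality of local ramp metering are given in [5], and [6] shows that control of the merges suffices to attain the centralized optimum. For the linear-quadratic regulator, conditions for exact decentralization are studied in [7], and near-optimality of local feedback in [8].

On the negative side, linear laws need not be optimal in decentralized linear-quadratic problems [9]. Finite team problems are NP-hard [10], and finite-horizon decentralized Markov decision problems are NEXP-complete [11], but both can be decided by enumeration. Undecidability is known for distributed synthesis and discrete-event problems [12]–[14], where executions have unbounded length. We know of no earlier undecidability result for lossless decentralization of a linear program with a fixed horizon.

This paper establishes three limits on extending the results of [1]. All hold for total travel time, acyclic networks, constant split ratios, known time-varying inflows, and any fixed radius $p$.

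1. A one-hop law can be optimal although no piecewise affine $p$-hop law is (Theorem 4).
2. A one-hop law can be optimal although no computable $p$-hop law is (Theorem 5).
3. Existence of an optimal one-hop or $p$-hop law is undecidable on a fixed graph with a fixed horizon (Theorem 6). So is attainability of any prescribed rational loss (Corollary 1).

Since the horizon is fixed, the computation behind these results cannot unfold in time. It is spread over the initial states instead. Two distant merges observe vectors $s$ and $t$, and optimality from all initial states imposes linear inequalities between their feedback functions at every pair $(s,t)$. Theorem 3 realizes any consistent system of such inequalities. Its main difficulty is that the network may start in any state, including a jammed one, from which all the other local controllers must also act optimally.

Several ingredients are borrowed. Cumulative flows are used as in [6], and the gates of Section IV implement Lindley's recursion [15]. The functional equation of the parabola is classical; see, e.g., [16]. Storing a counter $c$ as $2^{-c}$ is standard for hybrid systems [17]. Counter machines are encoded by universally quantified linear conditions on an unknown predicate in [18]. Here the conditions must in addition be convex in the unknown values and admit Lipschitz solutions.

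Section II fixes notation, and Section III formulates the control problem. The network is constructed in Section IV, its consequences are drawn in Section V, and Section VI concludes. Proofs are collected in the Appendix.

## II. Preliminaries and Notations

We write $\mathbb N_n=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Distances between vectors are in the maximum norm. A *piecewise affine* map has finitely many affine pieces, each defined by finitely many strict or non-strict linear inequalities. It need not be continuous.

A *two-counter machine* has finitely many states and two nonnegative integer counters. Each non-halting state carries one of two instructions:

- increment a given counter and go to state $j$;
- if a given counter is zero, go to $j$, and otherwise decrement it and go to $j'$.

The next statement combines Kleene's recursively inseparable sets with Minsky's simulation theorem.

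**Theorem 1** [19], [20]**.** There is a partial computable function $\psi$ from the nonnegative integers to $\{0,1\}$ that has no total computable $\{0,1\}$-valued extension. There is also a two-counter machine that, started with counters $(2^e,0)$, halts in an accepting state if $\psi(e)=1$, halts in a rejecting state if $\psi(e)=0$, and otherwise runs forever. Both counters are zero when these runs halt.

In particular, the set $\{e:\psi(e)=1\}$ is undecidable.

## III. Feedback Control Design

We use the model of [1], with the sampling time, cell lengths, free-flow speeds and wave speeds all equal to one. Cells are the edges of a directed graph whose junctions are ordinary, merge or diverge junctions. Cell $i$ has mass $x_i^k$, inflow $y_i^k$, outflow $u_i^k$, capacity $C_i$ and jam mass $\gamma_i$. A trajectory is *feasible* if

$$
\begin{aligned}
&x_i^{k+1}=x_i^k+y_i^k-u_i^k, &&y_i^k=\lambda_i^k+\textstyle\sum_jR_{ji}u_j^k,\\
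&0\le u_i^k\le\min\{x_i^k,C_i\}, &&y_i^k\le\min\{\gamma_i-x_i^k,C_i\}.
\end{aligned}\tag{1}
$$

The split ratios $R_{ij}$ are constant and sum to one over $j$, unless $i$ is an off-ramp. Only on-ramps have external inflow $\lambda_i^k\le C_i$, and they have $\gamma_i=\infty$. A cell is *emptied* at step $k$ if $u_i^k=x_i^k$. It *accepts* the amount $\min\{\gamma_i-x_i^k,C_i\}$.

An *instance* consists of a network, a horizon $N$ and an inflow profile, all with rational data. The cost is the total travel time

$$J=\sum_{k=0}^N\sum_ix_i^k.$$

Every $x^0$ with $0\le x_i^0\le\gamma_i$ is an admissible initial state. The least feasible cost from $x^0$ is denoted by $J^*(x^0)$.

**Definition 1.** In a *one-hop law*, $u_i^k$ is a function of $k$ and the current masses of the cells incident to the downstream junction of $i$, as in [1]. In a *$p$-hop law*, $u_i^k$ may depend on $k$ and the present and past masses of all cells within distance $p$ of $i$, where cells sharing a junction are adjacent. A law may depend on the whole instance, and it must give a feasible trajectory from every initial state.

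A one-hop law is thus a $p$-hop law for every $p\ge1$. No regularity is assumed.

**Definition 2.** The *loss* of a law $\pi$ is

$$\mathcal L(\pi)=\sup_{x^0}\big(J^\pi(x^0)-J^*(x^0)\big).$$

The law is *lossless* if $\mathcal L(\pi)=0$.

For comparison, the results of [1] give the following in this setting.

**Theorem 2** [1, Theorems 2 and 3]**.** Every instance has an optimal centralized feedback that is continuous, piecewise affine and computable offline. If there is no merge, the one-hop law that gives every cell its largest feasible outflow is lossless.

## IV. Traffic Network

### A. Comparison Systems

**Definition 3.** A *comparison system* for two unknown functions $f,g:[0,1]^d\to[0,1]$ is a list of inequalities

$$a_rf(s)+b_rg(t)\le h_r(s,t)\qquad\forall s,t\in[0,1]^d,\ r\in\mathbb N_\rho.$$

Here $h_r=\max_{j\in\mathbb N_q}h_{rj}$, the $h_{rj}$ are affine, and all coefficients are rational. Put

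$$V(s,t,\xi,\eta)=\sum_r\big(a_r\xi+b_r\eta-h_r(s,t)\big)_+,\qquad V[f,g]=\sup_{s,t}V(s,t,f(s),g(t)).$$

The system is *consistent* if for each $(s,t)$ some $(\xi,\eta)\in[0,1]^2$ has $V(s,t,\xi,\eta)=0$.

Consistency means that a decision maker who sees both $s$ and $t$ can satisfy the inequalities. Every solvable system is consistent. Repeating pieces lets us use the same $q$ for all $r$.

Fix a consistent system. Since flows are nonnegative, we first rewrite it with nonnegative coefficients. Let

$$z=(z_0,\dots,z_{2d+4})=(z_0,\,s,\,t,\,\xi,\,1-\xi,\,\eta,\,1-\eta),\qquad z_0\in[0,1].$$

The indices $\nu\le2d$ are called *parameters*, and the last four are called *decisions*. Define

$$m(z)=2d\,z_0+\sum_{\nu=1}^{2d}z_\nu-2d,$$

$$A_{r0}=a_r\xi+b_r\eta,\qquad A_{rj}=h_{r,|j|}(s,t)+j\mu\,m(z)\quad(0<|j|\le q).$$

Here $\mu$ is a positive integer at least twice the absolute value of every linear coefficient of the $h_{rj}$. Each parameter then has a nonnegative coefficient in $A_{rj}-A_{r,j-1}$. Negative multiples of $\xi$ and $\eta$ can be expressed through $1-\xi$ and $1-\eta$. Hence, for $-q<j\le q$, there are rational constants with

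$$A_{rj}-A_{r,j-1}=\sum_\nu c_{rj\nu}z_\nu-\kappa_{rj},\qquad c_{rj\nu}\ge0.\tag{2}$$

Set $S=2d+2\rho+4$, $W=2S$ and $\Gamma=SW$. Choose a rational $\varepsilon>0$ such that

$$\varepsilon W\Big(2d+\sum_{r,j,\nu}c_{rj\nu}\Big)\le\frac12,\qquad\varepsilon\sum_{r,j}|\kappa_{rj}|\le\frac12.\tag{3}$$

Finally, put $K_{r,-q}=w_{r,-q}=1$ and

$$K_{rj}=K_{r,j-1}+\varepsilon\kappa_{rj},\qquad w_{rj}=\min\Big\{K_{rj},\ w_{r,j-1}+\varepsilon\sum_\nu c_{rj\nu}z_\nu\Big\}.\tag{4}$$

By (3), every $K_{rj}$ lies in $[1/2,3/2]$.

### B. Construction

Fix $p\ge1$. For an integer $\tau$ chosen below, let $\Lambda=\tau+p+2q+2$ and $N=\Lambda+2$. All cells but two have a *level* $k_i$, which is the step at which their outflow carries a signal. A *path* is a series of cells with consecutive levels and a common capacity.

1. *Roads.* For each parameter $\nu$, an on-ramp of level $0$ and capacity $1$ is followed by a path with levels $1,\dots,\tau-1$ and capacity $W$. The last cell of this road is the *distributor* $D_\nu$.

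2. *Decision merges.* For each decision $\nu$, there is an on-ramp $D_\nu$ of level $\tau+1$ and capacity $4$, also called a distributor. It feeds a *holding cell* $H_\nu$. For each $\nu\in\mathbb N_{2d}$, the distributor $D_\nu$ feeds an *observation cell* $O_\nu$. Holding and observation cells have level $\tau$ and capacity $1$. Those belonging to $s,\xi,1-\xi$ enter one merge, and those belonging to $t,\eta,1-\eta$ enter another. Each of these merges is followed by an *outlet*, a path with levels $\tau+1,\dots,\Lambda$ and capacity $1$.

3. *Gates.* For each $r$, cells $G_{r,-q},\dots,G_{rq}$ are placed in series, the first being an on-ramp. The gate $G_{rj}$ has level $\Lambda-q+j$ and capacity $K_{rj}$. Whenever $c_{rj\nu}>0$, a *feeder* leads from $D_\nu$ and merges into $G_{rj}$. It is a path of capacity $1$ with one cell at each intermediate level.

4. *Bypasses.* For each parameter $\nu$, the distributor $D_\nu$ also feeds a path with levels $\tau,\dots,\Lambda$ and capacity $W$.

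5. *Exit.* The cells of level $\Lambda$ are the *outputs*. They merge, together with an on-ramp $F$ of capacity $N\Gamma$, into the only off-ramp $E$, of capacity $\Gamma$. The cells $F$ and $E$ have no level.

A parameter distributor sends the fraction $\varepsilon c_{rj\nu}$ to each of its feeders, the fraction $\varepsilon$ to $O_\nu$ if $\nu\ne0$, and the remaining fraction $\theta_\nu$ to its bypass. A decision distributor sends $\theta_\nu$ to $H_\nu$ and $\theta_\nu\varepsilon c_{rj\nu}$ to each of its feeders, where $1/\theta_\nu=1+\varepsilon\sum_{r,j}c_{rj\nu}$. In both cases $\theta_\nu\ge1/2$.

Holding cells have jam mass $1$. All other cells that are not on-ramps have jam mass $2\Gamma$, so they accept their full capacity whenever they hold at most $\Gamma$. The capacities of the outputs sum to at most $\Gamma$.

The only nonzero external inflows are:

- $(N-2)\Gamma-S$ into $F$ at step $0$;
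- $4$ into each decision distributor at step $\tau-2$;
- $1$ into each $G_{r,-q}$ at the step before its level.

The *core* consists of all cells except the roads, $F$ and $E$. Its number of cells $n_c$ does not depend on $\tau$. Choose any integer

$$\tau\ge3+(b+1)n_c,\qquad b=2n_c(S+2\Gamma n_c).\tag{5}$$

The network has no directed cycle. Call a cell *regular* if it has a level and is neither an on-ramp nor a holding cell. Every predecessor of a regular cell $i$ has level $k_i-1$.

**Remark 1.** At step $\tau$, each decision merge divides one unit of supply between two full holding cells. The space freed determines what their distributors release at the next step, and this carries the decision to the gates. The roads deliver $s$ and $t$ too late for the two merges to communicate. The on-ramp $F$ keeps the exit saturated until the last relevant step, so the order in which initial congestion is cleared does not affect the cost.

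The intended total flow from the outputs at step $\Lambda$ is

$$\Phi(z)=\sum_{\nu\le2d}\theta_\nu z_\nu+2+\sum_rw_{rq}\ \le\ S-1.$$

**Lemma 1.** There is a function $\Phi_0$ of the parameters alone such that

$$0\le\Phi_0-\Phi(z)\le\varepsilon V(s,t,\xi,\eta).$$

The second inequality is an equality if $m(z)=0$.

*Proof:* See the Appendix.

### C. Centralized Control

For an initial state $x^0$, let $y^*$ be the largest feasible inflow to $E$ at step $0$. Let $M_\nu$ be the initial mass on road $\nu$, excluding its on-ramp. Define

$$\bar Q=y^*+S-x_F^0,\qquad B=\sum_{i\in\text{core}}x_i^0+\sum_{\nu\le2d}M_\nu+\varepsilon\sum_{\nu>2d}\sum_{r,j}c_{rj\nu}.$$

A feasible trajectory determines a vector $z$ as follows. For a parameter $\nu$, $z_\nu$ is the minimum of $1$ and the initial mass of the on-ramp of road $\nu$. The decisions are $\xi=u^\tau_{H_{2d+1}}$ and $\eta=u^\tau_{H_{2d+3}}$. Let $Q$ be the total mass released by the outputs in steps $0,\dots,\Lambda$.

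**Lemma 2.** There is a function $J_0(x^0)$ such that every feasible trajectory satisfies

$$J\ge J_0-\min\{Q,\bar Q\},\qquad Q\le B+\Phi(z).$$

*Proof:* See the Appendix.

### D. Decentralized Feedback Control

Given $f,g:[0,1]^d\to[0,1]$, define a law $\pi_{f,g}$. Every junction serves its incoming cells in a fixed order and gives each the largest outflow that is still feasible. At the exit merge, $F$ is served last. The off-ramp releases $\min\{x_E,\Gamma\}$. There are two exceptions.

- Parameter distributors release nothing before step $\tau-2$.
- At step $\tau$, observation cells release nothing. The first decision merge reads the vector $\hat s$ with entries $\min\{1,x_{O_\nu}/\varepsilon\}$ and caps the outflows of its holding cells at $f(\hat s)$ and $1-f(\hat s)$. The second merge does the same with $g$.

This is a one-hop law, and it is Lipschitz if $f$ and $g$ are.

**Lemma 3.** Under $\pi_{f,g}$, we have $J=J_0-\min\{Q,\bar Q\}$ from every initial state. Moreover, at least one of the following holds:

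(a) $Q\ge\bar Q$;

(b) $\xi=f(s)$, $\eta=g(t)$ and $Q=B+\Phi(z)$.

Statement (b) holds whenever only the on-ramps of the roads are initially occupied.

*Proof:* See the Appendix.

For $s,t\in[0,1]^d$, choose $z_0\in[0,1]$ with $m(z)=0$. Let $x^0(s,t)$ be the state in which the on-ramp of road $\nu$ holds $z_\nu$ and all other cells are empty. It is an affine function of $(s,t)$ with rational coefficients.

**Theorem 3.** For every consistent comparison system and every $p\ge1$, the instance constructed above has the following properties.

(i) For all $f$ and $g$, the one-hop law $\pi_{f,g}$ has loss at most $\varepsilon V[f,g]$.

(ii) For every $p$-hop law $\pi$, there are functions $f,g:[0,1]^d\to[0,1]$ such that its trajectory from $x^0(s,t)$ has $\xi=f(s)$ and $\eta=g(t)$. These functions satisfy $\mathcal L(\pi)\ge\varepsilon V[f,g]$.

*Proof:* See the Appendix.

Thus the least loss equals $\varepsilon\inf_{f,g}V[f,g]$ for both classes of laws.

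## V. Limits of Decentralization

The first consequence concerns the form of an optimal law.

**Theorem 4.** For every $p\ge1$, there is an acyclic instance that has a lossless Lipschitz one-hop law but no lossless piecewise affine $p$-hop law.

More precisely, the instance is of the form in Section IV with $d=1$, and every lossless $p$-hop law has $f(s)=s(1-s)$ in Theorem 3(ii). If $f$ is instead affine on each of $M$ intervals covering $[0,1]$, the loss is at least $3\varepsilon/(16M^2)$.

*Proof:* See the Appendix.

On this instance, every one-hop design by multi-parametric linear programming, including that of [1], is suboptimal, although the information constraint itself costs nothing.

One might hope to avoid this by allowing a general algorithm in place of a closed form. Call a law *computable* if an algorithm, given a rational initial state and an accuracy, returns the closed-loop flows to that accuracy. This includes laws that solve local linear programs in exact arithmetic, and laws whose local maps are computable real functions.

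**Theorem 5.** For every $p\ge1$, there is an acyclic instance that has a lossless Lipschitz one-hop law but no lossless computable $p$-hop law.

*Proof:* See the Appendix.

**Theorem 6.** For every $p\ge1$, there is a computable sequence of acyclic instances $I_e$ that differ only in cell capacities and satisfy the following.

(i) If $\psi(e)$ is $0$ or undefined, then $I_e$ has a lossless Lipschitz one-hop law.

(ii) If $\psi(e)=1$, then the infimum of the losses of $p$-hop laws on $I_e$ is positive.

Hence existence of a lossless one-hop law, and existence of a lossless $p$-hop law, are undecidable for a fixed graph, horizon and inflow profile.

*Proof:* See the Appendix.

**Corollary 1.** Fix $p\ge1$ and a rational $\delta\ge0$. It is undecidable whether a given acyclic, possibly disconnected, instance has a $p$-hop law with loss at most $\delta$. Also, no algorithm returns a rational approximation of the least loss of such laws within any prescribed multiplicative factor. Both statements hold for one-hop laws as well.

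*Proof:* See the Appendix.

**Remark 2.** The networks are large and contain junctions with more than two branches. The positive losses in Theorem 6 can be extremely small. The results therefore leave open whether the least loss can be computed to a given additive accuracy.

## VI. Conclusion

Without merges, total travel time is minimized by an explicit one-hop law [1]. With merges and known time-varying inflows, the centralized problem remains a linear program, but no algorithm recognizes the instances on which local feedback matches it. Even when local feedback does match it, every optimal local law may be noncomputable. Any decidable sufficient condition for lossless decentralization must therefore miss some instances.

It remains open whether the same holds with zero external inflow, or on merge-free networks with cost weights outside the class treated in [1].

## Appendix

*Proof of Lemma 1:* By (2) and (4),

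$$w_{rj}-K_{rj}=\min\{0,\ w_{r,j-1}-K_{r,j-1}+\varepsilon(A_{rj}-A_{r,j-1})\}.$$

Induction gives $w_{rj}=K_{rj}+\varepsilon(A_{rj}-\max_{i\le j}A_{ri})$. Put

$$\tilde h_r=\max_{j\ne0}A_{rj}=\max_{j\in\mathbb N_q}\big(h_{rj}+j\mu|m(z)|\big).$$

Then $\tilde h_r\ge h_r$, with equality if $m(z)=0$, and

$$w_{rq}=\big[K_{rq}+\varepsilon(A_{rq}-\tilde h_r)\big]-\varepsilon\,(a_r\xi+b_r\eta-\tilde h_r)_+.$$

The bracket depends only on the parameters. Summing over $r$ proves the lemma. ∎

*Proof of Lemma 2:* Let $Z_i(k)=\sum_{l<k}u_i^l$ and $Y_i(k)=\sum_{l<k}y_i^l$. The constraint $u_i^k\le x_i^k$ reads

$$Z_i(k+1)\le x_i^0+Y_i(k).\tag{6}$$

*The cost.* Mass leaves the network only through $E$. Hence $J$ is a function of $x^0$ minus $\sum_{k=1}^NZ_E(k)$. We have $Z_E(1)\le\min\{x_E^0,\Gamma\}$. The other terms are bounded by (6) together with

$$
\begin{aligned}
Y_E(k)&\le y^*+(k-1)\Gamma\qquad(1\le k\le N-1),\\
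Y_E(N-1)&\le x_F^0+(N-2)\Gamma-S+Q.
\end{aligned}\tag{7}
$$

The smaller of the two bounds on $Y_E(N-1)$ is $x_F^0+(N-2)\Gamma-S+\min\{Q,\bar Q\}$. Collecting all terms that depend only on $x^0$ defines $J_0$ and gives the first inequality.

*The outputs.* Define numbers $B_i$ as follows.

- For the on-ramp of a road, $B_i=0$.
- For $i=G_{r,-q}$, $B_i=x_i^0$.
- For a decision distributor $D$ with holding cell $H$ and ratio $\theta$, $B_D=x_D^0+1/\theta$ and $B_H=x_H^0+\theta x_D^0$.
- For a regular cell, $B_i=x_i^0+\sum_jR_{ji}B_j$.

We claim that $Z_i(k_i)\le B_i$ for every cell with a level. This is trivial at level $0$. For $G_{r,-q}$, it follows from (6) and the timing of the inflow.

For a decision distributor, (6) gives $Z_D(\tau-1)\le x_D^0$, and hence $Z_H(\tau)\le B_H$. The supply constraint of $H$ gives $\theta Z_D(k+1)\le1-x_H^0+Z_H(k)$, that is,

$$\theta\big(Z_D(k+1)-B_D\big)\le Z_H(k)-B_H.\tag{8}$$

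Taking $k=\tau$ proves the claim for $D$. For regular cells, it follows from (6) by induction in topological order.

Put $\omega_i=Z_i(k_i+1)-B_i$. By the claim, $\omega_i\le u_i^{k_i}\le C_i$. By (6), regular cells also satisfy $\omega_i\le\sum_jR_{ji}\omega_j$.

It follows that $\omega_{D_\nu}\le z_\nu$ for each parameter. For each decision, (8) with $k=\tau+1$ gives

$$\theta_\nu\omega_{D_\nu}\le\omega_{H_\nu}\le u_{H_\nu}^\tau\le z_\nu.$$

The last inequality holds because the two holding cells of a merge share an outlet of capacity one.

Consequently $\omega_i\le\varepsilon c_{rj\nu}z_\nu$ on feeders, $\omega_i\le\theta_\nu z_\nu$ on bypasses, and $\omega_i\le1$ on outlets. Induction with (4) gives $\omega_{G_{rj}}\le w_{rj}$. Summing over the outputs yields

$$Q\le\sum_{i\text{ output}}B_i+\Phi(z).$$

It remains to identify the sum. Unroll the recursion for $B_i$, using that split ratios sum to one. Each regular cell and each $G_{r,-q}$ contributes its initial mass. Each pair $D,H$ contributes

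$$B_H+(1-\theta)B_D=x_H^0+x_D^0+\varepsilon\sum_{r,j}c_{rj\nu}.$$

The total is $B$. ∎

*Proof of Lemma 3:*

*Step 1: the exit.* Since $y_E^k\le\min\{\Gamma,2\Gamma-x_E^k\}$, we have $x_E^{k+1}=(x_E^k-\Gamma)_++y_E^k\le\Gamma$. From step $1$ on, therefore, $E$ is emptied and accepts $\Gamma$. At these steps every output releases $\min\{x_i,C_i\}$, and $F$ either raises $y_E$ to $\Gamma$ or is emptied.

At step $0$, $y_E=y^*$. At time $1$, $F$ holds at least $(N-3)\Gamma$, so $y_E=\Gamma$ at steps $1,\dots,N-3$. At step $N-2$, either $y_E=\Gamma$ or $F$ is emptied, so one of the two bounds on $Y_E(N-1)$ in (7) is attained. All bounds used to define $J_0$ are thus tight, and $J=J_0-\min\{Q,\bar Q\}$.

Also, $y^*$ is at most $x_F^0$ plus the release of the outputs at step $0$. Hence (a) holds whenever the outputs release at least $S$ in steps $1,\dots,\Lambda$.

*Step 2: either (a) holds or the core is empty at time $\tau-2$.* Nothing enters the core in steps $1,\dots,\tau-3$. Suppose that the outputs release less than $S$ in these steps. The core cells strictly downstream of a given cell store at most $2\Gamma n_c$, and mass leaves them only through the outputs. So each core cell releases at most $S+2\Gamma n_c$ in these steps.

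Call such a step *busy* if some core cell is not emptied. Let $i$ be the last such cell in a topological order. If $u_i=C_i$, then $u_i\ge1/2$. Otherwise $i$ is not an output, and it has a successor $j$ in the core with $y_j=\min\{C_j,\gamma_j-x_j\}$. Since $j$ is emptied,

$$y_j+u_j\ge\min\{C_j,\gamma_j\}\ge1/2.$$

In both cases the outflows of the core cells sum to at least $1/2$. Hence at most $b$ steps are busy.

By (5), some $n_c$ consecutive steps are not busy. In each of them, all mass in the core advances one cell. The core is acyclic, so it becomes empty, and it stays empty through time $\tau-2$. We assume this from now on.

*Step 3: if some $M_\nu\ge W$, then (a) holds.* Number the cells of road $\nu$ by level. We show that cells $k+1,\dots,\tau-1$ together hold at least $W$ at time $k$, for $0\le k\le\tau-2$.

This is true for $k=0$. At a step $k\le\tau-3$, the distributor is closed. If cell $k+1$ is emptied, the assertion passes to time $k+1$. Otherwise its outflow is $W$ or $2\Gamma-x_{k+2}^k$. That outflow plus $x_{k+2}^k$ is at least $W$, and the assertion passes again.

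Thus $D_\nu$ holds at least $W$ at time $\tau-2$. Its successors are empty, so by (3) it releases $W$. The bypass receives $\theta_\nu W\ge S$. From then on, each bypass cell holds at most $W$ and is emptied at every step. This mass leaves the output at step $\Lambda-1$, which gives (a).

*Step 4: if all $M_\nu<W$, then (b) holds.* Up to step $\tau-2$, each road cell strictly between the on-ramp and the distributor holds at most $W$ and is emptied. A parameter distributor therefore holds $M_\nu$ at time $\tau-2$. By (3), it releases $M_\nu$ at that step and $z_\nu$ at step $\tau-1$.

A decision distributor holds $4$ at time $\tau-1$, when its holding cell is still empty. It releases $1/\theta_\nu\le2$, which fills the holding cell. It releases nothing at step $\tau$.

Call mass *early* if a distributor sends it to a regular cell at a step before the level of that distributor. Each bypass receives at most $W$ of early mass. By (3), all the other early mass totals at most $1/2$.

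By induction on $k\ge\tau-2$, a regular core cell $i$ with $k<k_i$ holds only early mass and is emptied. Indeed, it holds just what its predecessors released at the previous step, before their own level. If $i$ is an output, Step 1 applies. Otherwise its successor also holds only early mass and so accepts its full capacity, which covers all the early mass offered to it. Holding cells do not compete at these steps, since they are empty before time $\tau$.

This has two consequences. First, the outputs release exactly $B$ before step $\Lambda$, namely the initial mass of the core and all early mass. Second, each regular core cell $i$ accepts its full capacity at step $k_i-1$, and at time $k_i$ it holds exactly what it received at that step.

We now follow the flows at their levels. Observation cells hold $\varepsilon z_\nu$ at time $\tau$, so the two merges read $s$ and $t$. The holding cells are full, and they release $f(s)$, $1-f(s)$, $g(t)$ and $1-g(t)$. At step $\tau+1$, a decision distributor still holds at least $2$, and its holding cell accepts $z_\nu$. It therefore releases $z_\nu/\theta_\nu$.

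Hence every feeder carries $\varepsilon c_{rj\nu}z_\nu$, every bypass carries $\theta_\nu z_\nu$, and each outlet carries $1$. At its level, $G_{r,-q}$ holds $1$, and by (4) each $G_{rj}$ holds $w_{rj}$. The outputs thus release $\Phi(z)$ at step $\Lambda$, which gives (b).

If only the on-ramps of the roads are initially occupied, the core is empty at time $\tau-2$ and all $M_\nu$ vanish. Step 4 then applies. ∎

*Proof of Theorem 3:* (i) Fix $x^0$. By Lemmas 1 and 2,

$$J^*\ge J_0-\min\{B+\Phi_0,\bar Q\}.$$

In case (a) of Lemma 3, $J=J_0-\bar Q\le J^*$. In case (b),

$$J-J^*\le\Phi_0-\Phi(z)\le\varepsilon V(s,t,f(s),g(t)).$$

(ii) Start from $x^0(s,t)$. Under any feasible control, a cell of level $l$ is empty before time $l-2$. Up to time $\tau$, mass can therefore be present only in $F$, $E$ and cells of level at most $\tau+2$.

These cells form four connected groups: the one containing the first decision merge, the one containing the second, the one containing road $0$, and $\{F,E\}$. A chain of adjacent cells from one group to another must pass a junction entering a gate, or the exit merge. It therefore contains a cell of each level $\tau+3,\dots,\tau+p+2$. Distinct groups are thus at distance greater than $p$.

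Up to time $\tau$, the controllers in the first group see only that group and empty cells. All predecessors of its cells belong to it, and its initial state depends only on $s$. By induction on time, its masses and outflows up to time $\tau$ depend only on $s$. Hence $\xi=f(s)$ for some function $f$, and likewise $\eta=g(t)$.

At $x^0(s,t)$, we have $m(z)=0$, $\bar Q=S$ and $B\le1/2$. By consistency, choose $(\xi',\eta')$ with $V(s,t,\xi',\eta')=0$, and apply Lemma 3 to these constant functions. The resulting trajectory has $Q=B+\Phi_0<S$, so $J^*\le J_0-B-\Phi_0$. For $\pi$, Lemmas 1 and 2 give

$$J^\pi\ge J_0-B-\Phi_0+\varepsilon V(s,t,f(s),g(t)).$$

Subtracting and taking the supremum over $(s,t)$ proves (ii). ∎

The remaining proofs use equations of the form

$$af(s)+bg(t)=c(s,t)\qquad\text{for }(s,t)\in P,$$

where $c$ is affine, $P\subseteq[0,1]^{2d}$ is a nonempty polytope, and all data are rational. We replace each equation by the two inequalities

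$$\pm\big(af(s)+bg(t)\big)\le\pm c(s,t)+L\operatorname{dist}((s,t),P).\tag{9}$$

By linear programming duality, the distance is a maximum of finitely many rational affine functions. So (9) has the form required in Definition 3. On $P$, the equation holds with error at most $V[f,g]$. Conversely, a Lipschitz solution of finitely many equations satisfies (9) for every sufficiently large integer $L$, by comparison with a nearest point of $P$.

*Proof of Theorem 4:* Take $d=1$ and the equations

$$
\begin{aligned}
f(s)-g(t)&=0&&\text{on }\{t=s\},\\
4f(s)-g(t)&=t&&\text{on }\{t=2s\}\text{ and on }\{t=2-2s\}.
\end{aligned}
$$

They are solved by taking both functions equal to $s\mapsto s(1-s)$. Fix $L$ so that this pair satisfies (9). The system is then consistent, and Theorem 3(i) gives a lossless Lipschitz one-hop law.

Let $f,g$ come from any $p$-hop law, and put $\Delta(s)=f(s)-s(1-s)$. For $t=\min\{2s,2-2s\}$, the equations give

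$$4|\Delta(s)|\le|\Delta(t)|+2V[f,g].$$

Since $\Delta$ is bounded, $V[f,g]\ge\frac32\sup|\Delta|$. By Theorem 3(ii), a lossless law has $\Delta=0$.

If $f$ has $M$ affine pieces, one of them has length at least $1/M$. On an interval of length $l$, the best uniform affine approximation of $s(1-s)$ has error $l^2/8$. The loss is therefore at least $3\varepsilon/(16M^2)$. Finally, a piecewise affine law gives a piecewise affine $f$, because $f$ is a finite composition of its local maps and affine maps. ∎

*Proof of Theorem 5:* Number the states of the machine in Theorem 1 as $0,\dots,n$, with $0$ initial and $n$ accepting. Write $\sigma_i=i/n$, and represent a configuration $(i,c_1,c_2)$ by the point $(\sigma_i,2^{-c_1},2^{-c_2})\in[0,1]^3$. The initial configuration on input $e$ becomes $s_e=(0,2^{-2^e},1)$.

Impose $f(s)=g(t)$ on $\{s=t\}$. If state $i$ increments the first counter and goes to $j$, impose

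$$f(\sigma_i,v_1,v_2)=2g(\sigma_j,v_1/2,v_2)\qquad\forall v\in[0,1]^2.$$

If state $i$ tests the first counter, with successors $j$ and $j'$, impose

$$f(\sigma_i,1,v_2)=g(\sigma_j,1,v_2),\qquad2f(\sigma_i,v_1/2,v_2)=g(\sigma_{j'},v_1,v_2).$$

The second counter is treated symmetrically. Finally, impose $f(1,1,1)=1$, and $f(\sigma_i,1,1)=0$ for the rejecting state $i$. In these two equations $t$ is unrestricted.

For any solution, $2^{c_1+c_2}f$ is constant along every run of the machine. Hence

$$f(s_e)=2^{-2^e}\ \text{ if }\psi(e)=1,\qquad f(s_e)=0\ \text{ if }\psi(e)=0.\tag{10}$$

We next construct a Lipschitz solution $f=g=f^*$. At a configuration point, let $f^*=2^{-c_1-c_2}$ if the run from that configuration reaches $(n,0,0)$, and let $f^*=0$ otherwise. For each $\sigma_i$, interpolate bilinearly on each rectangle

$$[2^{-c_1-1},2^{-c_1}]\times[2^{-c_2-1},2^{-c_2}].$$

The corner values lie in $[0,2^{-c_1-c_2}]$. So both partial derivatives are at most $2$ in absolute value, and $f^*\le4v_1v_2$. Set $f^*=0$ where $v_1v_2=0$, and interpolate linearly between consecutive $\sigma_i$. The result is a Lipschitz function from $[0,1]^3$ to $[0,1]$.

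The equations hold at configuration points. Both sides of each transition equation are continuous in $v$ and bilinear on each rectangle, so they agree everywhere. Fix $L\ge2$, at least the Lipschitz constant of $f^*$, such that $(f^*,f^*)$ satisfies (9). Call the resulting consistent system $\Sigma$. By Theorem 3(i), its instance has a lossless Lipschitz one-hop law.

Suppose that a computable $p$-hop law were lossless. By Theorem 3(ii), its functions $f,g$ would solve $\Sigma$. From the rational state $x^0(s_e,0)$, we could compute $f(s_e)$ to within $2^{-2^e}/3$. By (10), comparing the result with $2^{-2^e}/2$ would give a total computable extension of $\psi$. This contradicts Theorem 1. ∎

*Proof of Theorem 6:* Let $\Sigma_e$ consist of $\Sigma$ and the inequality

$$f(s)\le L\|s-s_e\|.\tag{11}$$

This system is consistent for every $e$. If $\|s-s_e\|\ge1/2$, the values $(f^*(s),f^*(t))$ satisfy all its inequalities. Otherwise $\|s-(1,1,1)\|\ge1/2$, and the values $(0,0)$ do. Indeed, the only equation with a nonzero right-hand side is $f(1,1,1)=1$, and its slack in (9) is at least $L/2\ge1$.

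Let $I_e$ be the instance of $\Sigma_e$. The input $e$ affects only the constant terms of the affine pieces in (11), and these are bounded by $L$. The same $\mu$, $c_{rj\nu}$, $\varepsilon$ and $\tau$ therefore serve for all $e$. Only the gate capacities belonging to (11) vary.

If $\psi(e)$ is $0$ or undefined, then $f^*(s_e)=0$. So $(f^*,f^*)$ solves $\Sigma_e$, and Theorem 3(i) gives (i).

If $\psi(e)=1$, then (10) contradicts (11), so $\Sigma_e$ has no solution. The set of all pairs $(f,g)$ is compact in the product topology. On it, $V[f,g]$ is a supremum of continuous functions and so attains its minimum. This minimum is positive, and Theorem 3(ii) gives (ii). ∎

*Proof of Corollary 1:* The case $\delta=0$ is Theorem 6. A multiplicative approximation would distinguish zero from positive loss, so it is impossible too.

Let $\delta>0$. The system $f(s)\le t$, $-f(s)\le-t$ with $d=1$ is consistent, and $\min V[f,g]=1/2$. By Theorem 3, its instance has least loss $\varepsilon/2$, attained by a one-hop law. Multiplying all capacities, jam masses and inflows by $2\delta/\varepsilon$ scales this loss to $\delta$.

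By (5), this instance and the $I_e$ can be given the same horizon. Take its disjoint union with $I_e$. A $p$-hop law on the union is a pair of such laws, and their losses add. Hence loss at most $\delta$ is attainable, by either class of laws, exactly when $\psi(e)$ is $0$ or undefined. ∎
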